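# THE PRICE OF A GOOD STARTING POINT IN CONDITIONAL GRADIENT SLIDING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing an $L$-smooth convex function over a set of Euclidean diameter at most $D$ that is accessed by a linear optimization (LO) oracle. Given the distance $R$ from the starting point to the solutions, the conditional gradient sliding method of Lan and Zhou reaches accuracy $\epsilon\ll LR^2$ with $\mathcal O(\sqrt{LR^2/\epsilon})$ gradients and $\mathcal O(LD^2/\epsilon)$ LO calls. We prove that the two bounds are incompatible when $R$ is unknown. Keeping the gradient bound multiplies the optimal number of LO calls by $\Theta(\log(LR^2/\epsilon))$ if $\epsilon$ is given, and by $\Theta(LR^2/\epsilon)$ if it is not. In the latter case, allowing $\mathcal O(\epsilon^{-\alpha})$ extra gradients, $0\le\alpha\le1/2$, gives the optimal LO complexity $\Theta(\epsilon^{-2/(1+2\alpha)})$. For the Wolfe gap, a trade-off persists even when $R$ is known: the best guarantee after $N$ gradients and $T$ LO calls has order $LD\,[R/N^2+D/(N\sqrt T)+D/T]$. The lower bounds hold in sufficiently high dimension for all randomized methods whose gradient queries and outputs are feasible. Deterministic methods match them up to constant factors.

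**Keywords:** convex programming, lower complexity bounds, conditional gradient sliding, adaptivity, Wolfe gap

**AMS subject classification:** 90C25, 90C06, 90C60

## 1. Introduction.

Conditional gradient methods, which go back to Frank and Wolfe [5], replace projections by the minimization of linear functions. They apply to the problem

$$f^*:=\min_{x\in X}f(x),\tag{1.1}$$

where $X\subseteq\mathbb R^n$ is convex and compact with diameter at most $D$, and $f$ is convex with

$$\|f'(x)-f'(y)\|\le L\|x-y\|,\quad\forall x,y\in X.\tag{1.2}$$

Their cost is measured by the calls to a first-order (FO) oracle for $f$ and to a linear optimization (LO) oracle for $X$. Let $R$ be the distance from the starting point $x_0$ to the solution set. In high dimension, finding a point $x\in X$ with $f(x)-f^*\le\epsilon\ll LR^2$ requires $\Omega(\sqrt{LR^2/\epsilon})$ FO calls [14, 15] and $\Omega(LD^2/\epsilon)$ LO calls [9, 10].

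Lan and Zhou [12] met both bounds with their conditional gradient sliding (CGS) method. They give two parameter settings, each using $\mathcal O(LD^2/\epsilon)$ LO calls. The first [12, Corollary 2.3] needs neither $R$ nor $\epsilon$, but its FO bound is $\mathcal O(\sqrt{LD^2/\epsilon})$, however good the starting point is. The second [12, Corollary 2.4] has the FO bound $\mathcal O(\sqrt{LD_0^2/\epsilon})$, but it needs an estimate $D_0\ge R$ and an iteration limit. Nesterov's method with projections [15] needs neither input to achieve

$$\mathcal O\big(1+\sqrt{LR^2/\epsilon}\big)\tag{1.3}$$

for all $\epsilon$ at once. One may therefore ask whether a single projection-free method can combine the advantages of the two settings.

Later variants of CGS remove the need to know the smoothness of $f$ [13, 16, 18], but the question about $R$ remains. For instance, the inner tolerances of Takahashi [18, Corollary 3.3 and Remark 3.4] involve $R$, which is replaced by $D$ in the implementation. There is some reason for optimism, since Wu, Ouyang, Zhang and Luo [20] showed that sliding between two first-order oracles needs no problem constants once $\epsilon$ is given. On the negative side, Carmon and Hinder [3] proved that adapting to $R$ has a price in nonsmooth stochastic optimization, where the obstacle is sampling noise. The recent lower bounds for LO methods of Grimmer and Liu [6] and Pokutta [17] cover structured sets and, in [17], randomized methods. They concern known quadratic objectives, so they do not show how the FO and LO budgets interact.

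In this paper we show that the two budgets do interact, with exact oracles and in the Euclidean norm. We obtain three tight results.

Firstly, suppose that neither $R$ nor $\epsilon$ is given. Every method with the FO bound (1.3) then needs $\Omega(L^2R^2D^2/\epsilon^2)$ LO calls. More generally, for $\alpha\in[0,1/2]$, the best LO bound compatible with $\mathcal O(\sqrt{LR^2/\epsilon}+(LD^2/\epsilon)^\alpha)$ FO calls has order

$$\frac{LD^2}{\epsilon}+\Big(\frac{LRD}{\epsilon}\Big)^{2/(1+2\alpha)}.$$

The first setting of CGS is the endpoint $\alpha=1/2$. It is the only point of this curve with $\mathcal O(1/\epsilon)$ LO calls.

Secondly, if $\epsilon$ is given but $R$ is not, the loss is exactly logarithmic. The table lists the optimal number of LO calls for methods satisfying (1.3), in the worst case over initial distances at most $R$, when $\epsilon\le10^{-4}LR^2$.

| Input besides $L$ and $D$ | LO calls | Reference |
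|---|---|---|
| $R$ and $\epsilon$ | $\Theta(LD^2/\epsilon)$ | [10, 12] |
| $\epsilon$ only | $\Theta\big((LD^2/\epsilon)\log(LR^2/\epsilon)\big)$ | Section 4 |
| none | $\Theta\big((LD^2/\epsilon)(LR^2/\epsilon)\big)$ | Section 3 |

Thirdly, we determine the minimax Wolfe gap as a function of both budgets and a known bound on $R$. It contains the mixed term $LD^2/(N\sqrt T)$, which does not vanish as $R\to0$. For this criterion, the separately optimal FO and LO bounds cannot be attained together when $R\ll D$, even if all parameters are known.

Section 2 constructs the hard instances. Sections 3, 4 and 5 prove the three results, each with a lower bound followed by a matching method.

**1.1. Notation and terminology.** All norms are Euclidean. An *instance* consists of $X$, $f$ and $x_0\in X$ as above, with $f$ differentiable near $X$, together with an LO oracle. This oracle maps each $p\in\mathbb R^n$ to some minimizer of $\langle p,\cdot\rangle$ over $X$. The FO oracle maps $x\in X$ to $(f(x),f'(x))$.

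A *method* is a measurable, possibly randomized procedure that receives $n$, $x_0$, $L$ and $D$. It calls the two oracles in any order and may output points at any time. On every instance, its FO queries and outputs must lie in $X$ almost surely. We make no span assumption and do not limit computation. Any further input is mentioned explicitly.

A point $x\in X$ with $f(x)-f^*\le\epsilon$ is an *$\epsilon$-solution*. We write $N_\epsilon$ and $T_\epsilon$ for the numbers of FO and LO calls made before an $\epsilon$-solution is first output. Both are infinite if this never happens. Constants in $\mathcal O$, $\Omega$ and $\Theta$ are absolute unless stated otherwise.

## 2. The worst-case instances.

This section collects the tools shared by the three lower bounds. In their proofs we rescale the problem so that $L=1$ and $D=3$.

The variable is $x=(u,w)$. The component $u$ lies in a standard simplex $\Delta$, whose dense points take many LO calls to reach, as in [9, 10]. The component $w$ lies in a polytope $W\subset\mathbb R^d$ that contains the unit ball and is contained in the ball of radius $6/5$. It carries a smoothed maximum of linear functions, as in [7, 14], with random directions, as in [19]. What is new is the coupling of the two components.

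The set $\Delta\times W\times[0,1]$ has diameter less than $3$, so all sets used below are admissible. Their LO oracles return vertices by a fixed rule.

### 2.1. What a method can observe.

The *current hull* of a run is the convex hull of $x_0$ and the LO answers received so far. The argument for the next lemma also appears, for online learning, in [1, Lemma 4.6].

**Lemma 2.1.** *If $X$ is a polytope whose oracle returns vertices, then almost surely every FO query and every output lies in the current hull.*

*Proof.* For a set $S$ of vertices, let $X_S=\mathrm{Conv}(S\cup\{x_0\})$. Give $X_S$ an oracle that copies the answer for $X$ whenever that answer is in $S$. With the same objective and random bits, the runs on $X$ and $X_S$ coincide while all answers lie in $S$. During that time the FO queries and outputs lie in $X_S$ almost surely. There are only finitely many sets $S$. ∎

Let $v_1,\dots,v_m\in\mathbb R^d$ be orthonormal, and let $s_1\ge\dots\ge s_m\ge0$ be given slopes. Let $p_1,\dots,p_m$ be convex $a$-Lipschitz functions of $u$ such that, everywhere,

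$$p_i-p_{i+1}\ge3s_i^2,\quad i<m.\tag{2.1}$$

We call $p_i(u)+s_i\langle v_i,w\rangle$ the $i$-th *piece*. For $b\in[-\infty,\infty)$ and $1\le k\le m$, define

$$h_k(u,w):=\max\Big\{b,\ \max_{i\le k}\,[p_i(u)+s_i\langle v_i,w\rangle]\Big\},\qquad f_k(x):=\min_{x'}\Big\{h_k(x')+\tfrac12\|x-x'\|^2\Big\}.\tag{2.2}$$

The minimum is over the whole space, and we call its minimizer $x'$ the proximal point. The Moreau envelope $f_k$ is convex, satisfies (1.2) with $L=1$, and has gradient $x-x'$. Moreover, $h_k(x')\le f_k(x)\le h_k(x)$.

Two functions *agree at $x$* if their values and gradients there are equal. We will use the following fact: if $\tilde h\ge h$ are convex and are equal at the proximal point of $x$ for $h$, then their envelopes agree at $x$. Indeed, that point is then also the proximal point for $\tilde h$.

An index $i$ is *quiet* at $(u,w)$ if $s_i|\langle v_i,w\rangle|\le s_i^2$.

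**Lemma 2.2.** *Let $(u',w')$ be the proximal point of $x=(u,w)$ for $h_k$.*

*a) We have $\|u-u'\|\le a$. If $i\le k$ is quiet at $x$, then the $i$-th piece is at least $p_i(u')-2s_i^2$ at $(u',w')$.*

*b) If all indices $i\ge k$ are quiet at $x$, then $f_k$ and $f_m$ agree at $x$.*

*Proof.* The vector $x-x'$ is a subgradient of $h_k$ at $x'$. Hence $\|u-u'\|\le a$ and $w-w'=\sum_{i\le k}\pi_is_iv_i$ with $\pi_i\in[0,1]$. Part a) follows by orthonormality.

For part b), let $j>k$. Then $\langle v_j,w'\rangle=\langle v_j,w\rangle$, so by (2.1) the $j$-th piece at $x'$ is at most
$$p_j(u')+s_j^2\le p_k(u')-2s_k^2.$$
By part a), this does not exceed the $k$-th piece. Thus $h_m(x')=h_k(x')$, and the fact above applies. ∎

Now draw $(v_1,\dots,v_m)$ uniformly among orthonormal systems, independently of the method. Fix $N<m$ and $T\ge1$, and let the $w$-component of $x_0$ be zero. The *reference run* is the run in which the $k$-th FO call is answered using $f_k$. It is stopped just before the $(N+1)$-st FO call or the $(T+1)$-st LO call, or when the method ceases to be defined.

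Let $\mathcal E$ be the event that, for each $k\ge0$, all indices $i>k$ are quiet at every LO answer that this run receives after exactly $k$ FO calls.

**Lemma 2.3.** *If $d$ is large enough, then $\mathrm{Prob}(\mathcal E)\ge0.9$. Almost surely on $\mathcal E$, the run on $f_m$ coincides with the reference run until the latter is stopped. During this time, all indices $i>N$ are quiet throughout the current hull.*

*Proof.* Let $\sigma$ be the smallest positive slope, and fix the random bits of the method. The vectors $v_1,\dots,v_k$ determine whether the $t$-th LO call occurs after exactly $k$ FO calls. If it does, they also determine the component $w$ of its answer. Given these vectors, each $v_i$ with $i>k$ is uniform on the unit sphere of a $(d-k)$-dimensional subspace. So the conditional mean of $\langle v_i,w\rangle^2$ is at most $2/(d-m)$. Markov's inequality and a union bound give
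$$\mathrm{Prob}(\mathcal E^c)\le\frac{2Tm}{(d-m)\sigma^2}.$$

The set of points at which an index is quiet is convex and contains $x_0$. Hence, on $\mathcal E$, all $i\ge k$ are quiet throughout the current hull at the time of the $k$-th FO call. Lemmas 2.1 and 2.2.b) then show, by induction on the calls, that the two runs receive the same answers. The last claim follows from the same convexity. ∎

Below, probabilities are first taken over both the $v_i$ and the random bits. By averaging, each resulting bound holds for some fixed choice of the $v_i$.

### 2.2. A near and a far objective.

We next construct two objectives that agree wherever $u$ is sparse and the last index is quiet. One has a minimizer nearby, while the other keeps decreasing over a long distance.

Given $N,T\ge1$ and $s>0$, let $\bar u$ be the center of $\Delta\subset\mathbb R^{4T}$ and set

$$m=N+1,\qquad a=\frac1{9\sqrt T},\qquad s_i=s,\qquad p_i(u)=a\|u-\bar u\|-3is^2.\tag{2.3}$$

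Let $f^{\rm far}$ be the function $f_m$ with $b=-\infty$. Let $f^{\rm near}$ be the function $f_m$ with $b=\bar b:=a^2-3(m+1)s^2$.

**Lemma 2.4.** *a) The minimum of $f^{\rm near}$ over the whole space is $\bar b$. It is attained at $(\bar u,-3ms\sum_iv_i)$. If $3ms^2\le a^2$, it is also attained at $(\bar u,0)$.*

*b) Suppose that $\|u-\bar u\|\ge3a$ and that $m$ is quiet at $x=(u,w)$. Then $f^{\rm near}$ and $f^{\rm far}$ agree at $x$, and their value is at least $\bar b+a^2$. Moreover, for $\rho>0$ and $x^\rho:=(\bar u,-\rho m^{-1/2}\sum_iv_i)$,*

$$f^{\rm far}(x)-f^{\rm far}(x^\rho)\ge2a^2+\frac{\rho s}{\sqrt m}-3ms^2.\tag{2.4}$$

*Proof.* We have $f^{\rm near}\ge\bar b$, and every piece is at most $\bar b$ at the points listed. This proves a).

For b), let $(u',w')$ be the proximal point associated with $f^{\rm far}$. By Lemma 2.2.a), $\|u'-\bar u\|\ge2a$, and the $m$-th piece at $(u',w')$ is at least
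$$2a^2-(3m+2)s^2\ge\bar b+a^2.$$
So the constant $\bar b$ is inactive there, which gives the first two claims. Finally, $f^{\rm far}(x^\rho)\le-3s^2-\rho s/\sqrt m$, and (2.4) follows. ∎

To check the hypothesis of part b), we use that every $u\in\Delta$ with at most $k$ nonzero entries satisfies

$$\|u-\bar u\|^2=\|u\|^2-\frac1{4T}\ge\frac1k-\frac1{4T}.\tag{2.5}$$

## 3. Unknown distance and unknown accuracy.

In this section the method is given neither $R$ nor $\epsilon$, so one run has to serve all accuracies.

### 3.1. The lower bound.

A method that saves gradients on the near objective must spend many LO calls before it can distinguish that objective from the far one. On the far objective, its error is still large at that point.

**Theorem 3.1.** *Let $\alpha\in[0,1/2]$ and $A\ge1$. Suppose that, for every instance and every $\epsilon\in(0,LD^2]$, a method satisfies*

$$N_\epsilon\le A\left[\sqrt{\frac{LR^2}\epsilon}+\Big(\frac{LD^2}\epsilon\Big)^\alpha\right]\tag{3.1}$$

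*with probability at least $3/4$. Let $0<D_0\le D$ and $0<\epsilon\le10^{-4}LD_0^2$. Then there is an instance with $R\le D_0$, in sufficiently high dimension, on which with probability at least $1/2$,*

$$T_\epsilon=\Omega\left(\frac{LD^2}\epsilon+\Big(\frac{LD_0D}{A\epsilon}\Big)^{2/(1+2\alpha)}\right).\tag{3.2}$$

*Proof.* Put $\rho=D_0/3\le1$, and let $T$ be the largest integer such that

$$\frac1{81T}+\frac{\rho}{900AT^{1/2+\alpha}}>\epsilon.\tag{3.3}$$

Then $T\ge1/(81\epsilon)-1\ge100/D_0^2$. Use (2.3) with $N=\lceil52AT^\alpha\rceil$ and $s=a/\sqrt{3m}$, and note that $m\le54AT^\alpha$. Let $X=\Delta\times\rho W$ and $x_0=(u_0,0)$, where $u_0$ is the average of the first $T$ vertices of $\Delta$.

By Lemma 2.4.a), the near instance has $R\le\|u_0-\bar u\|\le1/\sqrt T$. The function $f^{\rm far}$ is the sum of a function of $u$ minimized at $\bar u$ and a function of $w$. So the far instance has $R\le1/\sqrt T+6\rho/5\le D_0$.

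Consider the reference run with $b=-\infty$, and assume $\mathcal E$. At every point of the current hull, $u$ has at most $2T$ nonzero entries, so $\|u-\bar u\|\ge3a$ by (2.5). The index $m$ is also quiet there. By Lemmas 2.1, 2.3 and 2.4.b), the runs on both instances coincide with the reference run until it is stopped. Every output made during this time has error at least $a^2$ on the near instance. By (2.4) and (3.3), its error on the far instance is at least

$$a^2+\frac{\rho a}{\sqrt3\,m}>\epsilon.\tag{3.4}$$

Now apply (3.1) to the near instance with accuracy $\delta=a^2/2=1/(162T)$. With probability at least $3/4$,
$$N_\delta\le A\big[\sqrt{162}+(1458T)^\alpha\big]\le N.$$
This event and $\mathcal E$ occur together with probability more than $1/2$. In that case the reference run contains no $\delta$-solution of the near instance, yet the method finds one without an $(N+1)$-st FO call. So the reference run must be stopped by the $(T+1)$-st LO call.

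By (3.4), it follows that $T_\epsilon\ge T+1$ on the far instance. Since $T+1$ violates (3.3),
$$T+1\ge\max\Big\{\frac1{81\epsilon},\ \Big(\frac{\rho}{900A\epsilon}\Big)^{2/(1+2\alpha)}\Big\},$$
which gives (3.2). ∎

The proof uses (3.1) only for instances and accuracies with $LR^2\le162\epsilon$. These are problems that the projected gradient method solves in $\mathcal O(1)$ steps. This observation shows that no power of $D$ in the FO bound of [12, Corollary 2.3] can be exchanged for a power of $R$ free of charge.

**Corollary 3.2.** *Let $\theta\in(0,2]$, and replace (3.1) in Theorem 3.1 by*
$$N_\epsilon\le A\big(1+\sqrt{LR^\theta D^{2-\theta}/\epsilon}\big).$$
*Then for each $\epsilon\le10^{-4}LD^2$, some instance has $T_\epsilon=\Omega\big((LD^2/(A\epsilon))^{4/(4-\theta)}\big)$ with probability at least $1/2$.*

*Proof.* When $LR^2\le162\epsilon$, the assumed bound is at most $14A(LD^2/\epsilon)^{(2-\theta)/4}$. Apply the preceding proof with $\alpha=(2-\theta)/4$, $D_0=D$, and $14A$ in place of $A$. ∎

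### 3.2. A matching method.

All our upper bounds use the following result of Lan and Zhou. Let $\mathrm{CGS}(N,r)$ denote $N$ outer iterations of [12, Algorithm 1] from $x_0$, with $\beta_k=2L/k$, $\gamma_k=2/(k+1)$ and $\eta_k=2Lr^2/(Nk)$. The number $r$ need not be an upper bound on $R$.

**Lemma 3.3** (Lan and Zhou [12]). *Let $0<r\le D$. The procedure $\mathrm{CGS}(N,r)$ makes $N$ FO calls, the first at $x_0$, and at most $7N^2D^2/r^2$ LO calls. It returns $x_N,y_N\in X$ such that*

$$f(y_N)-f(x)\le\frac{2L}{N(N+1)}\big(\|x_0-x\|^2-\|x_N-x\|^2+2r^2\big),\quad\forall x\in X.\tag{3.5}$$

Inequality (3.5) is relation (2.22) of [12] with these parameters, and the LO count follows from Theorem 2.2.c) there. Since $r\le D$, the underlying estimate (2.29) of [12] is needed only for $t\ge6$. It holds for all $t\ge2$ however large the gradient is, because the initial error $\Delta_1$ in its proof cancels against the initial Wolfe gap.

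Let $x^*$ be the solution nearest to $x_0$, and put $\ell=\|x_N-x_0\|$. Taking $x=x^*$ in (3.5) gives $\|x_N-x^*\|^2\le R^2+2r^2$. Also, $R^2-\|x_N-x^*\|^2\le2R\ell$. Hence

$$\ell\le2(R+r),\qquad f(y_N)-f^*\le\frac{4L}{N^2}\Big(\min\Big\{\frac{R^2}2,\,R\ell\Big\}+r^2\Big).\tag{3.6}$$

A long displacement thus certifies that $R$ is large, and a short one implies that the error is small. We use the displacement to choose the next tolerance. Estimating $R$ by the distance traveled is a familiar device in parameter-free methods; see [8].

**Algorithm 1** CGS with displacement-based tolerances

> **Input:** $x_0$, $L$, $D$ and $\alpha\in[0,1/2]$.
>
> 1. Set $r_0=D$. Set $q=2^{1-1/(2\alpha)}$ if $\alpha>0$, and $q=1$ if $\alpha=0$.
> 2. Only if $\alpha=0$: while $(x,y)=\mathrm{CGS}(1,r_0)$ satisfies $\|x-x_0\|\le4r_0$, output $y$ and halve $r_0$. All these calls share the single gradient $f'(x_0)$.
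> 3. For phases $j=0,1,\dots$: compute $(x,y)=\mathrm{CGS}(2^j,r_j)$, output $y$, and set $r_{j+1}=q\max\{r_j,\|x-x_0\|/4\}$.

**Theorem 3.4.** *For every instance and every $\epsilon\in(0,LD^2]$, Algorithm 1 satisfies (3.1) with $A=11$, and*

$$T_\epsilon=\mathcal O\left(\frac{LD^2}\epsilon+\Big(\frac{LRD}\epsilon\Big)^{2/(1+2\alpha)}\right),$$

*where the constant depends only on $\alpha$.*

*Proof.* Write $P=LRD/\epsilon$, $Q=LD^2/\epsilon$, $N_j=2^j$ and $\tau_j=N_j^2D^2/r_j^2$. Note that $P/\sqrt Q=\sqrt{LR^2/\epsilon}$. By (3.6),
$$qr_j\le r_{j+1}\le q\max\{R,r_j\}.$$
For $\alpha>0$ this gives

$$q^jD\le r_j\le\max\{R,q^jD\},\qquad\tau_j\le N_j^{1/\alpha}.\tag{3.7}$$

For $\alpha=0$, step 2 can end only when $4r_0<2(R+r_0)$, so $r_j\le R$ in all phases. In both cases $r_j\le D$, and phase $j$ makes at most $7\tau_j$ LO calls. From now on we count only the work done before the first $\epsilon$-solution is output.

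Consider step 2. A call with parameter $r<D$ follows a call with parameter $2r$ whose displacement was at most $8r$ and whose error exceeded $\epsilon$. By (3.6), $\epsilon<4L(8Rr+4r^2)$, so $D^2/r^2=\mathcal O(P^2+Q)$. The bounds on the costs of these calls grow geometrically. Therefore step 2 and phase 0 together use $\mathcal O(P^2+Q)$ LO calls when $\alpha=0$. When $\alpha>0$, we have $\tau_0=1$.

Next let $\bar N=\sqrt6\max\{P/\sqrt Q,Q^\alpha\}$. By (3.6) and the bounds on $r_j$, the error in phase $j$ is at most
$$6L\max\{R^2N_j^{-2},\ D^2N_j^{-1/\alpha}\},$$
where the second term is absent if $\alpha=0$. This is at most $\epsilon$ once $N_j\ge\bar N$. So all counted phases have $N_j\le2\bar N$, and $N_\epsilon\le4\bar N+1$. This proves (3.1).

If phase $j\ge1$ is counted, then phase $j-1$ had error greater than $\epsilon$, parameter at most $r_j/q$, and displacement at most $4r_j/q$. By (3.6),
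$$1<\frac{64P}{qN_j\sqrt{\tau_j}}+\frac{16Q}{q^2\tau_j},\qquad\text{so that}\qquad\tau_j=\mathcal O\big(q^{-2}\max\{P^2/N_j^2,\ Q\}\big).$$

We split these phases into three groups.

- Phases with $N_j\le P/\sqrt Q$ cost $\mathcal O(\min\{N_j^{1/\alpha},P^2/N_j^2\})$ each, with the first term absent if $\alpha=0$. Summing geometric series on both sides of the crossing point gives $\mathcal O(P^{2/(1+2\alpha)})$.
- Other phases with $N_j\le Q^\alpha$ occur only if $\alpha>0$. By (3.7), they cost $\mathcal O(Q)$ in total.
- The remaining phases satisfy $\bar N/\sqrt6<N_j\le2\bar N$. There are at most three, and each costs $\mathcal O(Q)$. ∎

## 4. Unknown distance and known accuracy.

If $\epsilon$ is given, one can try increasing guesses of $R$ and pay $\mathcal O(LD^2/\epsilon)$ LO calls for each. We show that this repeated cost cannot be avoided. The proof uses a sequence of instances with geometrically increasing distance bounds. They look alike at first, but their solutions need disjoint sets of vertices.

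**Theorem 4.1.** *Let $A\ge1$, $0<D_0\le D$ and $0<\epsilon\le10^{-4}LD_0^2$. Suppose that a method, which may depend on these numbers, satisfies*

$$N_\epsilon\le A\big(1+\sqrt{LR^2/\epsilon}\big)\tag{4.1}$$

*with probability at least $3/4$ on every instance. Then there is an instance with $R\le D_0$, in sufficiently high dimension, on which with probability at least $1/2$,*

$$T_\epsilon=\Omega\left(\frac{LD^2}\epsilon\Big[1+\frac{\log(LD_0^2/\epsilon)}{\log(2A)}\Big]\right).\tag{4.2}$$

*Proof.* Set $M=\lfloor1/(4\epsilon)\rfloor$, $a=(2M)^{-1/2}$ and $K=\lceil256A^2\rceil$, so that $2\epsilon\le a^2\le4\epsilon$. Let $J\ge0$ be the largest integer with $45\sqrt\epsilon K^J\le D_0$. Since $D_0/\sqrt\epsilon\ge100$, it suffices to prove $T_\epsilon=\Omega((J+1)M)$.

Divide the coordinates of a simplex $\Delta$ into blocks $0,1,\dots,J+1$ of size $M$. Let $\bar u_j$ be the average of the vertices in block $j$. Distinct $\bar u_j$ are at distance $2a$, and

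$$\|u-\bar u_j\|\le a\ \Longrightarrow\ u\text{ has at least }M/2\text{ nonzero entries in block }j.\tag{4.3}$$

If $J\le2$, take $X=\Delta$, $x_0=\bar u_0$ and $f(u)=\|u-\bar u_1\|^2/2$. Then $R=2a\le D_0$, and Lemma 2.1 with (4.3) gives $T_\epsilon\ge M/2$. Assume from now on that $J\ge3$.

*The instances.* Let $X=\Delta\times W$ and $x_0=(\bar u_0,0)$. We index the pieces by pairs $(j,i)$ with $1\le j\le J$ and $1\le i\le K^j$, in lexicographic order. Piece $(j,i)$ has direction $v_{j,i}$, slope $\sigma_j=aK^{-(j+1)/2}$, and
$$p_{j,i}(u)=a\|u-\bar u_j\|-3ja^2-3i\sigma_j^2.$$
Condition (2.1) holds with equality for consecutive pieces with the same $j$. It also holds when $j$ changes, because
$$p_{j,K^j}-p_{j+1,1}\ge a^2-3a^2/K\ge3\sigma_j^2.$$

Let $f^{(j)}$ be the envelope (2.2), with $b=-\infty$, of all pieces up to $(j,K^j)$ followed by one last piece $p_{j,K^j+1}$ of slope zero. This list also satisfies (2.1). The minimum of its last piece is
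$$b_j:=-3ja^2-3(K^j+1)\sigma_j^2\in[-(3j+1)a^2,\,-3ja^2].$$
Thus $f^{(j)}\ge b_j$. Comparison with the envelope of the last piece also gives

$$f^{(j)}(u,w)>b_j+a^2/2\ge b_j+\epsilon\quad\text{whenever }\|u-\bar u_j\|>a.\tag{4.4}$$

Define
$$w_j=-3K^j\sigma_j\sum_iv_{j,i}-\sum_{l<j}\frac{6(j-l)a^2}{\sigma_l}\sum_iv_{l,i}.$$
At $(\bar u_j,w_j)$, each piece $(j,i)$ is at most $b_j$. Each piece $(l,i)$ with $l<j$ is at most
$$[2-3l-6(j-l)]a^2\le-(3j+1)a^2\le b_j.$$
So this point minimizes $f^{(j)}$, with value $b_j$. Its squared distance from $x_0$ is
$$4a^2+a^2K^{2j-1}\Big(9+36\sum_{k=1}^{j-1}k^2K^{2-2k}\Big)\le50a^2K^{2j-1}.$$
The distance is therefore at most $15\sqrt\epsilon K^{j-1/2}\le D_0/3\le1$, and in particular the point is feasible. On $f^{(j)}$, the guarantee (4.1) implies

$$N_\epsilon\le16AK^{j-1/2}\le K^j.\tag{4.5}$$

*The runs.* Consider the reference run for the full list of pieces, with $N=K^{J-1}$ and $T=\lceil(J-1)M/8\rceil$. Use the same random bits for all instances. The first $K^j$ pieces of the full list are also the first $K^j$ pieces of $f^{(j)}$. By Lemma 2.3, on $\mathcal E$ the run on $f^{(j)}$ follows the reference run until the latter is stopped or reaches FO call number $K^j+1$. In particular, the run on $f^{(J)}$ follows all of it.

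On $\mathcal E$, no output of the reference run is an $\epsilon$-solution for $f^{(J)}$. Indeed, piece $(J-1,K^{J-1})$ has position greater than $N$ because $J\ge3$, so it is quiet at every output $x$. Lemma 2.2.a) then gives
$$f^{(J)}(x)\ge b_{J-1}\ge b_J+2a^2.$$

Call $j\in\{1,\dots,J-1\}$ successful if (4.5) holds on $f^{(j)}$. The expected number of unsuccessful indices is at most $(J-1)/4$. By Markov's inequality, with probability at least $0.9-1/3>1/2$, the event $\mathcal E$ holds and at least $(J-1)/4$ indices are successful.

Suppose that, on this event, the reference run makes fewer than $T$ LO calls. Then the LO limit does not stop it, so it contains an $\epsilon$-solution of $f^{(j)}$ for every successful $j$. By (4.3), (4.4) and Lemma 2.1, it has received at least $M/2$ vertices from each of these blocks. This takes at least $(J-1)M/8$ calls, a contradiction. Hence $T_\epsilon\ge T$ on $f^{(J)}$. ∎

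Geometric guessing matches this bound, including its dependence on $A$.

**Proposition 4.2.** *Given $A\ge1$ and $\epsilon\in(0,LD^2]$, a deterministic method achieves, on every instance,*
$$N_\epsilon=\mathcal O\Big(A\big(1+\sqrt{LR^2/\epsilon}\big)\Big),\qquad T_\epsilon=\mathcal O\left(\frac{LD^2}\epsilon\Big[1+\frac{\log(1+LR^2/\epsilon)}{\log(2A)}\Big]\right).$$

*Proof.* For $j=0,1,\dots$, run $\mathrm{CGS}(N_j,r_j)$ with
$$N_j=\min\big\{\lceil2A\rceil^j,\ \lceil2\sqrt{LD^2/\epsilon}\,\rceil\big\},\qquad r_j=\min\big\{D,\ N_j\sqrt{\epsilon/(8L)}\big\}.$$
Each run makes at most $63LD^2/\epsilon$ LO calls. By (3.6), its error is at most $2LR^2/N_j^2+\epsilon/2$. This is at most $\epsilon$ as soon as $\lceil2A\rceil^j\ge2\sqrt{LR^2/\epsilon}$. Summing the costs up to the first such $j$ gives both bounds. ∎

## 5. The Wolfe gap with known distance.

Conditional gradient methods are usually terminated by means of the Wolfe gap
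$$V(x):=\max_{v\in X}\langle f'(x),x-v\rangle\ge f(x)-f^*.$$
The classical method makes it $\mathcal O(LD^2/T)$ with $T$ calls to each oracle [9].

In this section the method is given budgets $N$ and $T$ and a number $D_0\in(0,D]$. It makes at most $N$ FO calls and $T$ LO calls and returns one point $\hat x$. It needs to work, and to remain feasible, only on instances with $R\le D_0$. Put

$$\Phi:=\frac{LD_0D}{N^2}+\frac{LD^2}{N\sqrt T}+\frac{LD^2}T.\tag{5.1}$$

### 5.1. The lower bound.

The Wolfe gap at a point depends only on the gradient there. The near objective therefore inherits the large gap of the far one.

**Theorem 5.1.** *For all $N,T\ge1$ and every such method, there is an instance with $R\le D_0$, in sufficiently high dimension, on which $V(\hat x)=\Omega(\Phi)$ with probability at least $0.9$.*

*Proof.* Use (2.3) with
$$s=\max\Big\{\frac a{\sqrt{3m}},\ \frac{D_0}{24m^{3/2}}\Big\},\qquad\text{and put}\qquad\bar\epsilon=a^2+\frac s{2\sqrt m},\quad\tau=\frac{D_0}3.$$
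Since $m\le2N$, we have $\bar\epsilon=\Omega(\Phi)$. Depending on which term defines $s$, the quantity $3ms^2$ equals $a^2$ or $(D_0/8)s/\sqrt m$. In both cases,

$$2a^2+s/\sqrt m-3ms^2\ge\bar\epsilon.\tag{5.2}$$

Take
$$X=\Delta\times W\times[0,\tau],\qquad x_0=(\bar u,0,\tau),\qquad f(u,w,t)=f^{\rm near}(u,w)+2\bar\epsilon\,t/\tau.$$
By Lemma 2.4.a), there is a minimizer $x^*=(\bar u,w^*,0)$ with $w^*$ in the span of the $v_i$ and $\|w^*\|\le D_0/8$. Thus $R\le D_0/2$.

We first check that Lemma 2.1 remains valid, although the sets $X_S$ in its proof may violate the promise $R\le D_0$. Let $|S|\le T$ and $d>m+T$. Choose $\nu\in\mathbb R^d$ of length $D_0/8$, orthogonal to all $v_i$ and to the $w$-components of the points of $S$. The points $x^\pm=x^*\pm(0,\nu,0)$ minimize $f$ over $X$ and lie within $D_0$ of $x_0$. So the argument of Lemma 2.1 applies to each of the two sets $\mathrm{Conv}(X_S\cup\{x^\pm\})$. Their intersection is $X_S$, as the sign of $\langle\nu,w\rangle$ shows. The conclusion of the lemma follows.

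Now apply Lemma 2.3 with $b=\bar b$, adding the linear term in $t$ to every $f_k$. On $\mathcal E$, the index $m$ is quiet at $\hat x=(u,w,t)$. Moreover, $\hat x$ is a convex combination of $x_0$, with some weight $\lambda$, and at most $T$ vertices.

If $\lambda\ge1/2$, then $t\ge\tau/2$. Testing the Wolfe gap with the point $(u,w,0)$ gives $V(\hat x)\ge\bar\epsilon$.

If $\lambda<1/2$, then (2.5) gives $\|u-\bar u\|\ge\frac12\sqrt{3/(4T)}\ge3a$. So Lemma 2.4.b) applies. Take $\rho=1$ there and test with the point $(x^\rho,t)$. By convexity, (2.4) and (5.2),
$$V(\hat x)\ge\big\langle(f^{\rm far})'(u,w),\,(u,w)-x^\rho\big\rangle\ge f^{\rm far}(u,w)-f^{\rm far}(x^\rho)\ge\bar\epsilon.\qquad∎$$

### 5.2. A matching method.

We first reduce the objective value and then solve a sequence of penalized problems, in the spirit of recursive regularization [2, 11]. The penalty is linear in the conditional gradient stepsize, a choice suggested by Ekeland's variational principle [4]. For $\lambda\ge0$, define
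$$E_\lambda(x):=\max_{v\in X,\ t\in[0,1]}\big\{f(x)-f(x+t(v-x))-\lambda t\big\}.$$
Then $E_0(x)=f(x)-f^*$, and (1.2) implies

$$V(x)\le\lambda+\frac{E_\lambda(x)}t+\frac{LD^2t}2,\quad\forall t\in(0,1].\tag{5.3}$$

**Lemma 5.2.** *Suppose that we are given $x\in X$, $\lambda\ge0$ and $\delta>0$ with $E_\lambda(x)\le\delta$. For any $e>0$ and any integer $k\ge1$, one can use $k$ FO calls and at most $7k^2$ LO calls to find $x^+\in X$ with*
$$E_{\lambda+e}(x^+)\le\frac{12LD^2\delta^2}{e^2k^2}.$$

*Proof.* For $\rho\in(0,1]$, let
$$C_\rho=\{(x+t(v-x),\,Dt):v\in X,\ 0\le t\le\rho\},\qquad F(y,z)=f(y)+(\lambda+e)z/D.$$
The set $C_\rho$ is the convex hull of $(x,0)$ and a copy of $X$ scaled by $\rho$. Its diameter is at most $\sqrt2\rho D$, and linear optimization over it takes one LO call for $X$.

At a point of $C_1$ with parameter $t>\delta/e$, we have $F\ge f(x)-\delta+et>F(x,0)$. So $F$ has the same minimum over $C_1$ and over $C_\rho$ when $\rho=\min\{1,\delta/e\}$. Run $\mathrm{CGS}(k,\sqrt2\rho D)$ on $F$ over this $C_\rho$, starting from $(x,0)$. By Lemma 3.3, it uses the stated numbers of calls and returns a point $(x^+,z^+)$ with error at most $\delta^+=12L\rho^2D^2/k^2$.

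For $v\in X$ and $t\in[0,1]$, the point $(1-t)(x^+,z^+)+t(v,D)$ belongs to $C_1$, and its last coordinate is at most $z^+ +tD$. Comparing its $F$-value with that of $(x^+,z^+)$ gives
$$f(x^+ +t(v-x^+))+(\lambda+e)t\ge f(x^+)-\delta^+.\qquad∎$$

**Theorem 5.3.** *For $N\ge3$ and $T\ge20$, a deterministic method with at most $N$ FO calls and $T$ LO calls achieves $V(\hat x)=\mathcal O(\Phi)$ on every instance with $R\le D_0$.*

*Proof.* Let $k=2^S$ be the largest power of two not exceeding $\min\{N/3,\sqrt{T/20}\}$, and put
$$r=\max\{D_0,\,Dk\sqrt{14/T}\}\le D.$$
The procedure $\mathrm{CGS}(k,r)$ uses $k$ FO calls and at most $T/2$ LO calls. By (3.6), it returns a point with $E_0\le\delta:=6Lr^2/k^2$.

Let $e=14D\sqrt{L\delta}/k$. Starting from this point, apply Lemma 5.2 for $i=0,\dots,S-1$ with
$$\delta_i=16^{-i}\delta,\qquad e_i=2^{-i}e,\qquad k_i=2^{-i}k.$$
Its hypothesis holds at each stage, since
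$$\frac{12LD^2\delta_i^2}{e_i^2k_i^2}=\frac{12}{196}\,\delta_i\le\delta_{i+1}.$$
These stages use at most $2k$ FO calls and $10k^2\le T/2$ LO calls, so both budgets are respected.

The final point satisfies $E_\lambda(\hat x)\le\delta/k^4$ with $\lambda\le2e$. Taking $t=r/(Dk^2)$ in (5.3), we obtain
$$V(\hat x)\le\frac{76LrD}{k^2}\le76LD\Big(\frac{D_0}{k^2}+\frac{4D}{k\sqrt T}\Big).$$
The result follows from $1/k\le6/N+9/\sqrt T$ and $D_0\le D$. ∎

To read these results as complexity bounds, let $\epsilon\ll LD_0D$. When the other oracle is free, a Wolfe gap of $\epsilon$ takes $\Theta(\sqrt{LD_0D/\epsilon})$ FO calls, or $\Theta(LD^2/\epsilon)$ LO calls. Jointly, however, the budgets must satisfy
$$N^2T=\Omega\big((LD^2/\epsilon)^2\big).$$
A method with the optimal FO count thus loses a factor of order $D/D_0$ in LO calls. A method with the optimal LO count needs $\Omega(\sqrt{LD^2/\epsilon})$ gradients, however small $D_0$ is.

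## 6. Concluding remarks.

The two parameter settings of CGS in [12] cannot be merged into one method with the advantages of both. Without an estimate of the initial distance, Nesterov's gradient bound costs a logarithmic factor in LO calls when the accuracy is prescribed, and a polynomial factor otherwise. For the Wolfe gap, even an accurate estimate does not remove the conflict.

Our lower bounds use instances whose dimension grows with the budgets, LO oracles that return vertices, and the feasibility of all gradient queries. We have not determined the trade-offs in fixed dimension or when $f$ may be queried outside $X$. The corresponding questions for the stochastic CGS method, whose sharper bound also relies on an estimate of $R$, are left open here.
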